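# Combined Decode-Forward, Compute-Forward and Noisy Network Coding with an Adaptive User: The Gaussian Two-Way Relay Channel to Within 0.432 Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an inner bound for the discrete memoryless two-way relay channel that contains the combined decode-forward and layered noisy network coding region of Zhong and Vu. The relay decodes one layer, computes the sum of a second layer, and compresses what remains. One user learns the relay's past data and selects its later codebooks with it. For the real, single-antenna, full-duplex Gaussian channel with independent noises and arbitrary gains, including direct links, the scheme achieves the cut-set bound to within $\frac12\log_2(20/11)<0.432$ bit per user. We also prove that codes whose users do not adapt cannot guarantee any gap below half a bit. On an explicit Gaussian channel, the new scheme achieves a rate pair that no such code achieves.

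## I. Introduction

In the two-way relay channel (TWRC), two users send messages to each other through direct links and a shared relay. Rankov and Wittneben [3] and Xie [4] extend the decode-forward (DF) strategy of Cover and El Gamal [2] to this channel. Lim, Kim, El Gamal and Chung introduce noisy network coding (NNC) [5] and its layered form (LNNC) [6]. Zhong and Vu [1, Theorem 2] merge both DF strategies with LNNC. Later schemes include composite partial DF [7] and, without direct links, hybrid coding [8].

A second line of work lets the relay decode a sum of codewords, as in compute-forward [9]. Without direct links, Nam, Chung and Lee [10] reach the Gaussian capacity region to within half a bit. Lattice schemes with direct links appear in [11], [12], and Song and Devroye [12] note that their scheme gives up the coherent gain between user and relay. For arbitrary gains, Avestimehr, Sezgin and Tse [13] obtain a gap of 4 bits per complex symbol. NNC with quantization noise of variance 2 gives $\frac12\log_2 3\approx0.79$ bit per real symbol. In all these TWRC schemes the users are *restricted*: their inputs depend only on their own messages.

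In this paper, Theorem 1 enlarges the region of [1] by adding a computed layer, joint decoding of all layers, and adaptation at one user. Theorem 2 shows that the resulting gap is below 0.432 bit for every channel of the Gaussian model in [1]. Theorem 3 shows that restricted codes have a worst-case gap of at least half a bit. Consequently no restricted scheme can match Theorem 2, whatever its auxiliary variables or block length.

Several ingredients are known. Cooperation based on past received signals goes back to Cover and Leung [14] and Han [15]. The computed layer uses Körner–Marton syndromes [16] and constrained sampling [17], and its rate has the form found in [18]. Its Gaussian test channel is borrowed from distributed decode-forward [19]. Compression is analyzed by random binning as in [20]. The converse uses Courtade's entropy power inequality and follows the pattern of his application to interference channels [21].

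## II. Channel Models

### A. Discrete memoryless two-way relay channel

The channel has finite alphabets and law $p(y_1,y_2,y_r|x_1,x_2,x_r)$. Write $\bar k=3-k$. *Flow $k$* carries a message $M_k$ of rate $R_k$ from user $k$ to user $\bar k$. The messages are independent and uniform. The input $X_{k,i}$ is a function of $(M_k,Y_k^{i-1})$, and $X_{r,i}$ is a function of $Y_r^{i-1}$. A code is *restricted* if each $X_k^n$ is a function of $M_k$ alone. Achievability and typicality are as in [22], and logarithms are to base 2.

### B. Gaussian two-way relay channel

The Gaussian channel is
$$Y_{\bar k}=g_{\bar kk}X_k+g_{\bar kr}X_r+Z_{\bar k}\quad(k=1,2),\qquad Y_r=g_{r1}X_1+g_{r2}X_2+Z_r. \tag{1}$$
The gains are real, the noises are independent $\mathcal N(0,1)$, and every node has average power $P$. Put $S_k=g_{rk}^2P$, $D_k=g_{\bar kk}^2P$ and $T_k=g_{\bar kr}^2P$. For all codes, the cut-set bound [13], [22] gives $R_k\le\frac12\log\Gamma_k$, where
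$$\Gamma_k=\max_{0\le\rho\le1}\min\left\{1+(1-\rho^2)(S_k+D_k),\ 1+D_k+T_k+2\rho\sqrt{D_kT_k}\right\}. \tag{2}$$

## III. Discrete Memoryless Two-Way Relay Channel

Each user superimposes four layers. The layer $W_k$ is already known to the relay, $V_k$ is decoded there, $U_k$ enters a sum that the relay computes, and $X_k$ is transmitted. The relay forms a coarse description $\tilde Y_r$ and a fine description $\hat Y_r$ of its output. Its codewords are indexed by its whole past record. In the adaptive version, user 1 decodes the coarse record with a fixed delay and uses it as a key for choosing codebooks. User 1 and the relay can then cooperate on data that the relay has only computed or compressed.

Let $U_1,U_2$ take values in a finite field $\mathbb F$, and set
$$U=U_1+U_2,\qquad A_k=(Q,W_k,V_k,U_k,X_k),$$
$$G=(Q,W_1,W_2,W_r,V_1,V_2),\qquad \Omega=(G,U,\tilde X_r,X_r,Y_r).$$
Consider distributions on finite alphabets of the form
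$$p(q)\prod_{k=1}^2p(w_k,v_k,u_k,x_k|q)\cdot p(w_r,\tilde x_r,x_r|q,w_1,w_2)\,p(y_1,y_2,y_r|x_1,x_2,x_r)\,p(\tilde y_r,\hat y_r|\omega). \tag{3}$$
Choose $R_0,K_1,K_2\ge0$ such that, for all $\mathcal S\subseteq\{1,2\}$,
$$\sum_{k\in\mathcal S}K_k\le I(V_{\mathcal S};Y_r|Q,W_1,W_2,W_r,V_{\mathcal S^c},\tilde X_r,X_r). \tag{4}$$
Declare each flow either *coarse*, with $(X^*,Y^*)=(\tilde X_r,\tilde Y_r)$, or *fine*, with $X^*=(\tilde X_r,X_r)$ and $Y^*=(\tilde Y_r,\hat Y_r)$. For flow $k$, abbreviate $A=A_{\bar k}$ and $Y=Y_{\bar k}$, and define
$$\begin{aligned}
L_k&=\big[H(U_k|G)-H(U|G,\tilde X_r,X_r,Y_r)\big]^+,\\
\ell_k&=I(Y^*;X_r,Y_r|G,A_1,A_2,X^*,Y)+R_0\mathbf 1\{\text{flow $k$ is coarse}\},\\
\hat\ell_k&=I(\hat Y_r;Y_r|G,A_1,A_2,\tilde X_r,X_r,\tilde Y_r,Y),\\
J_{k0}&=K_k+L_k+I(X_k;Y^*,Y|A,G,U_k,X^*),\\
J_{k1}&=K_k+L_k+R_0+I(X_k,X_r;\tilde Y_r,Y|A,G,U_k,\tilde X_r)-\hat\ell_k,\\
J_{k2}&=K_k+\min\{L_k+I(X_k,X^*;Y|A,G,U_k),\ I(U_k,X_k,X^*;Y|A,G)\}-\ell_k,\\
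J_{k3}&=I(A_k,W_r,X^*;Y|A)-\ell_k .
\end{aligned}$$
For a coarse flow, set $J_{k1}=\infty$ instead.

**Theorem 1.** *Fix the choices above.*

*(a) Every pair with $R_k<\min_iJ_{ki}$ for $k=1,2$ is achievable by restricted codes.*

*(b) Suppose that flow 2 is coarse. Suppose also that either $\ell_2<I(\tilde X_r;Y_1|G,A_1,A_2)$, or $\tilde Y_r$ is constant and $R_0=0$. If user 1 may adapt, the condition $R_1<J_{12}$ can be deleted.*

*In both parts, the conditions on a rate equal to zero may be ignored. The users may be exchanged, and the closed convex hull of all these pairs is achievable.*

*Proof.* We use $b$ blocks of length $n$ and messages $m_k\in[1:2^{nbR_k}]$. Fix $\gamma>0$, and take the typical sets so narrow that the usual errors in the exponents are below $\gamma/2$. The symbol $\delta$ denotes quantities of order $\gamma$. Steps 1–4 treat (a), Step 5 treats (b), and Step 6 completes both.

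*1) Codebook generation.* The coarse and fine records of block $j$ are
$$c_j=(a_{1,j},a_{2,j},u_j^n,\tilde y_{r,j}^n,t_j),\qquad f_j=(c_j,\hat y_{r,j}^n),$$
where $a_{k,j}\in[1:2^{nK_k}]$ and $t_j\in[1:2^{nR_0}]$. A superscript $j$ denotes the list up to block $j$. For each block, generate the following independently. Codewords are drawn by memoryless superposition according to (3), unless stated otherwise.

- Draw $q^n$ and a uniform $r\times n$ matrix $\mathsf H$ over $\mathbb F$, where $r=\lceil n(H(U|G,\tilde X_r,X_r,Y_r)+\gamma)/\log|\mathbb F|\rceil$.
- For each $m_k$, draw a uniform index $a_{k,j}(m_k)$.
- Draw $w_k^n(a_k^{j-1})$, $v_k^n(a_k^j)$ and $w_r^n(a_1^{j-1},a_2^{j-1})$.
- For each list $a_k^j$, let $\pi$ be the product law of $U_k^n$ given $(q^n,w_k^n,v_k^n)$. Draw a syndrome $s_k(a_k^j)$ from the law of $\mathsf HU_k^n$ under $\pi$. For this list and each $m_k$, draw $u_k^n$ from $\pi$ conditioned on $\mathsf Hu_k^n=s_k(a_k^j)$, and superimpose $x_k^n$.
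- Draw $\tilde x_r^n(c^{j-1})$ and superimpose $x_r^n(f^{j-1})$.
- Draw uniformly random functions $\tau(f^{j-1})$, $\tilde\phi(c^{j-1},\tilde y_r^n)$ and $\hat\phi(f^{j-1},\hat y_r^n)$. Their output rates are $R_0$, $[H(\tilde Y_r|\Omega)-\gamma]^+$ and $[H(\hat Y_r|\Omega,\tilde Y_r)-\gamma]^+$.

*2) Encoding.* User $k$ sends the codeword for $m_k$ and the list $a_k^j(m_k)$. The relay sends $x_r^n(f^{j-1})$.

We first analyze an idealized experiment. A genie gives the relay $a_{1,j}$, $a_{2,j}$ and $u_j^n=u_{1,j}^n+u_{2,j}^n$. The relay sets $t_j=\tau(f^{j-1})$ and draws its descriptions memorylessly from $p(\tilde y_r,\hat y_r|\omega)$. The users are told the resulting hash values $\tilde\phi$ and $\hat\phi$.

For every $\mathsf H$, the transmitted $u_k^n$ has law $\pi$. Hence the true sequences are i.i.d. with law (3) and are independent of the matrices. They are jointly typical with probability tending to one.

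*3) Decoding at the relay.* By (4) and the packing lemma, the relay can decode $(a_{1,j},a_{2,j})$ once each positive $K_k$ is reduced arbitrarily slightly. It then knows $\mathsf Hu_j^n=s_1+s_2$. The expected number of other conditionally typical sequences with this syndrome is at most $2^{-n\gamma/2}$, so it can also recover $u_j^n$.

*4) Decoding at the users.* For user $\bar k$, a *path* consists of a candidate $m_k'$ and a guess of $y^{*n}$ in every block. For a coarse flow it also includes a guess of each $t_j$. Together with $m_{\bar k}$, a path determines the records and codewords of the layers used. It *survives* a block if these sequences are jointly typical with $y_{\bar k}^n$ and its descriptions give the announced hash values. The user outputs the unique message that has a path surviving all blocks.

Fix $m_k'\ne m_k$. Condition on all true sequences, indices and hash values, and assume the true sequences are typical. The remaining randomness is independent across blocks.

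We first bound the law of a competing word $u'$ drawn for the true list $a_k^j$. The event that the true syndrome has $\pi$-probability below $2^{-n\gamma}|\mathbb F|^{-r}$ has unconditional probability at most $2^{-n\gamma}$. We count it as an error, and let $\mathcal G$ be its complement. On $\mathcal G$,
$$\Pr(u'=z\mid\mathsf H)\le2^{n\gamma}|\mathbb F|^r\pi(z)\mathbf 1\{\mathsf Hz=\mathsf Hu_k^n\}.$$
Averaging over $\mathsf H$ gives
$$\Pr(u'=z,\mathcal G)\le2^{n\gamma}\pi(z)\quad(z\ne u_k^n),\qquad \Pr(u'=u_k^n,\mathcal G)\le2^{-n(L_k-\delta)}. \tag{5}$$

After block $j$, give the path the first of the following states that applies: state 3 if $a_k^j$ is wrong, state 2 if $c^j$ is wrong, state 1 if the flow is fine and $f^j$ is wrong, and state 0 otherwise. The state never decreases. A path in state $i$ has on average at most $2^{-n(J_{ki}-\delta)}$ extensions that survive the next block and remain in state $i$:

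- *State 0.* The index $a_{k,j}$ and the word $u_k^n$ must be correct, which by (5) has probability at most $2^{-n(K_k+L_k-\delta)}$. The guess must be the true one. A fresh $x_k^n$ must then pass the typicality test.
- *State 1.* Now $a_{k,j}$, $u_k^n$ and $t_j$ must be correct, which has probability at most $2^{-n(K_k+L_k+R_0-\delta)}$. The guess $\tilde y_r^n$ must be the true one, and a fresh pair $(x_k^n,x_r^n)$ must pass the test. The function $\hat\phi$ is evaluated at a wrong record, so on average at most $2^{n(\hat\ell_k+\delta)}$ typical guesses $\hat y_r^n$ match its value.
- *State 2.* The index $a_{k,j}$ must be correct. The two cases of (5), with fresh $(x_k^n,x^{*n})$, give the two terms of the minimum in $J_{k2}$. All hash arguments are wrong. Since
$$H(Y^*|G,A_1,A_2,X^*,Y)-H(Y^*|\Omega)=I(Y^*;X_r,Y_r|G,A_1,A_2,X^*,Y),$$
on average at most $2^{n(\ell_k+\delta)}$ guesses are typical and match the hash values.
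- *State 3.* The codewords for $(A_k,W_r,X^*)$ are all fresh given $A$. The guesses are counted as in state 2.

The state changes in at most three blocks. In any block there are at most $2^{nC}$ extensions, where $C=R_0+\log|\tilde{\mathcal Y}_r||\hat{\mathcal Y}_r|$. With $J=\min_iJ_{ki}$, the expected number of surviving paths with a wrong message is therefore at most
$$2^{nbR_k}(b+1)^3\,2^{3nC}\,2^{-n(b-3)(J-\delta)}. \tag{6}$$
If $0<R_k<J$, this tends to zero for small $\gamma$ and large fixed $b$. If $R_k=0$, there is no wrong message.

*5) Adaptation.* Split $m_2$ into $b$ pieces of $nR_2$ bits. In block $j$, user 2 uses the prefix $m_2^j$ in place of its message. Fix a delay $\Delta$ and define the *key* $z_j=c^{j-\Delta-1}$, which is empty for $j\le\Delta+1$. Generate $w_1^n,v_1^n,s_1,u_1^n,x_1^n$ and $w_r^n$ independently for each value of the key. The relay knows the key, and for now the genie gives it to user 1. Steps 2 and 3 are unchanged.

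Suppose user 1 knows $(m_2^{i-1},c^{i-1})$. After block $i+\Delta$, it searches for a path that survives blocks $i,\dots,i+\Delta$ and outputs the first pair $(m_{2,i},c_i)$ of that path. Here a path also guesses one new message piece per block. All keys in this window are already known.

Consider a path whose first pair is wrong.

- While its message prefix is correct, its record is wrong, so $\tilde x_r^n$ and the hash argument are fresh. Each block then contributes a factor of at most $2^{-n(I(\tilde X_r;Y_1|G,A_1,A_2)-\ell_2-\delta)}$. This situation cannot arise if $\tilde Y_r$ is constant and $R_0=0$, because the messages then determine the coarse record.
- Once its prefix is wrong, Step 4 gives a factor of at most $2^{-n(\min_hJ_{2h}-R_2-\delta)}$ for each block in which the state is unchanged.

The first block and the blocks in which the situation changes number at most five. Each contributes at most $2^{n(C+R_2)}$. For large fixed $\Delta$ the error probability thus vanishes, and user 1 has each key when it is needed. The last $\Delta$ message pieces are dummies.

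User 2 decodes as in Step 4, except that state 3 now means that $(a_1^j,z_{j+1})$ is wrong. The estimates for states 0, 1 and 3 still hold. A wrong coarse record becomes a wrong key after $\Delta$ blocks, so a path spends at most $\Delta$ blocks in state 2. Bound each of these blocks by $2^{nC}$. Then (6) holds with $\Delta+3$ exceptional blocks in place of 3, and with $J=\min\{J_{10},J_{11},J_{13}\}$. Taking $b$ much larger than $\Delta$ gives the rates in (b).

*6) Removing the genie.* We use the following case of [20, Theorem 1]. Let $(E_i,F_i)$ be i.i.d. on finite alphabets, and let $\phi$ be a uniformly random function of $F^n$ with rate below $H(F|E)$. Then the expected total variation between the law of $(E^n,\phi(F^n))$ and the law of $E^n$ with an independent uniform index tends to zero.

Draw all hash values uniformly in advance, as part of the code. Let the relay sample first $\tilde y_r^n$ and then $\hat y_r^n$ from its test channel, conditioned on the corresponding hash value. The sample is arbitrary if that value is impossible. Apply the cited result to each of these $2b$ steps; a hash of rate zero needs no argument. The law of the whole experiment changes by $o(1)$ in total variation.

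Now replace the genie's information by the decoded values. This changes nothing before the first decoding error. Finally, fix a good realization of the codebooks and of the relay's sampling randomness. ∎

*Remark 1 (containment of [1, Theorem 2]).* We use the symbols $I_1,\dots,I_{19}$ of [1] and correct two evident misprints. The term $I_5-I_1$ in the bound on $R_1$ should be $I_{15}-I_1$, and $Y_2$ in $I_{17}$ should be $Y_1$.

Take our $Q,U_1,U_2$ constant, and identify our $V_k,W_r,\tilde X_r$ with their $(U_k,V_k),V_r,U_r$. Let flow 1 be coarse and flow 2 fine. The chain rule gives
$$J_{10}=K_1+I_{16},\qquad J_{12}=K_1+I_{15}-I_1-R_0,\qquad J_{13}=I_{12}+I_{15}-I_1-R_0,$$
$$J_{20}=K_2+I_{19},\quad J_{21}=K_2+I_{18}+I_1-I_2+R_0,\quad J_{22}=K_2+I_{17}-I_2,\quad J_{23}=I_{14}+I_{17}-I_2.$$
Put $e_1=\min\{I_5,I_{12}\}$, $e_2=\min\{I_6,I_{14}\}$, $h_1=\min\{I_{15}-I_1,I_{16}\}$ and $h_2=\min\{I_{17}-I_2,I_{19}\}$. Since $e_k\le I_{10}$, the inequalities of [1] allow us to choose
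$$[R_k-h_k]^+\le K_k\le e_k,\qquad K_1+K_2=\min\{e_1+e_2,I_{10}\}.$$
They also give $R_1+R_2-K_1-K_2\le I_{15}+I_{18}-I_2$. Condition (4) holds because $(\tilde X_r,X_r)$ is independent of $(V_1,V_2)$ given $(W_1,W_2,W_r)$. With $R_0=I_{15}-I_1-R_1+K_1\ge0$, every inequality $R_k\le J_{ki}$ follows. Thus the closure of part (a) already contains the region of [1].

## IV. Gaussian Two-Way Relay Channel

### A. Achievable rates

The relay compresses in a fraction $\lambda$ of the channel uses and computes in the rest. Choose $\lambda,\alpha_1,\beta\in[0,1]$, $v\in(0,1]$, and a probability vector $(p_0,p_1,p_2)$ with $p_0>0$. Set $\alpha_2=0$ and
$$S_k'=(1-\alpha_k)S_k,\qquad d_k=1+(1-\alpha_k)D_k,\qquad T_k'=(1-\beta)T_k,$$
$$\begin{aligned}
\Phi_k&=\big(d_k+(1-v)S_k'\big)^\lambda(p_0S_k'+p_kd_k)^{1-\lambda},\\
\Xi_k&=(d_k+T_k')(p_0S_k'/d_k+p_k)^{1-\lambda},\\
\Psi_1&=1+D_1+T_1+2\sqrt{\alpha_1\beta D_1T_1},\qquad \Psi_2=1+D_2+T_2'.
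\end{aligned}$$

**Corollary 1.** *Let $\mu_1=v^\lambda$ and $\mu_2=\max\{v^\lambda,1/(1+T_2')\}$. With user 1 adaptive, the rates*
$$R_k=\left[\tfrac12\log\min\{\Phi_k,\ \mu_k\Xi_k,\ \mu_k\Psi_k\}\right]^+,\qquad k=1,2, \tag{7}$$
*are achievable on (1). If $v^\lambda(1+T_2')>1$, the term $\mu_1\Xi_1$ can be deleted. The same holds with the users exchanged.*

*Proof.* Let $W_1,E_1,E_2,E_r,E_1',E_2',E$ be independent standard normal variables. Take $W_2,W_r,V_1,V_2$ constant, $K_1=K_2=R_0=0$, and
$$X_k=\sqrt P\left(\pm\sqrt{\alpha_k}\,W_1+\sqrt{1-\alpha_k}\,E_k\right),\qquad X_r=\sqrt P\left(\sqrt\beta\,W_1+\sqrt{1-\beta}\,E_r\right).$$
The sign makes the two copies of $W_1$ add at user 2. The variable $Q$ selects one of two modes.

- With probability $\lambda$, set $U_k=0$ and use the description $Y^\circ=\sqrt{1-v}\,Y_r+\sqrt v\,E$.
- Otherwise set $Y^\circ=0$. Obtain $U_k$ by rounding
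$$\bar U_k=g_{rk}\sqrt{(1-\alpha_k)P}\,E_k+\sqrt{p_k/p_0}\,E_k'$$
to a grid of step $\kappa$ and clipping it to a finite range. Embed the grid in a prime field so large that sums do not wrap around.

In the second mode, $Y_r$ and $W_1$ estimate $\bar U_1+\bar U_2$ with mean square error $1/p_0$. Let the clipping range grow and then let $\kappa\to0$. We have $H(U_k)\ge h(\bar U_k)-\log\kappa-o(1)$. Adding a uniform variable on one grid cell and using the Gaussian maximum entropy bound gives $H(U|W_1,Y_r)\le\frac12\log(2\pi e/p_0)-\log\kappa+o(1)$. Hence
$$L_k\ge\tfrac{1-\lambda}2\log(p_0S_k'+p_k)-o(1).$$
If $\lambda<1$ and the argument of this logarithm is zero, then (7) gives $R_k=0$ and no bound on flow $k$ is needed.

Conditioning on $\bar U_k$ instead of $U_k$ can only lower the mutual informations below. Given $\bar U_k$, the variance of $E_k$ is $p_k/(p_0S_k'+p_k)$. Up to $o(1)$, we obtain
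$$L_k+I(X_k;Y^\circ,Y|A,G,U_k,X_r)\ge\tfrac12\log\Phi_k,$$
$$L_k+I(X_k,X_r;Y|A,G,U_k)\ge\tfrac12\log\Xi_k,\qquad I(A_k,X_r;Y|A)=\tfrac12\log\Psi_k.$$
The second inequality uses $p_0S_k'(1+T_k')+p_k(d_k+T_k')\ge(d_k+T_k')(p_0S_k'/d_k+p_k)$. The penalty for using $Y^\circ$ is $\frac\lambda2\log(1/v)$.

If $v^\lambda(1+T_2')>1$, let both flows be coarse with $(\tilde X_r,\tilde Y_r)=(X_r,Y^\circ)$. The first alternative of Theorem 1(b) applies and gives (7) without $\mu_1\Xi_1$.

Otherwise, make the coarse layer constant and set $\hat Y_r=Y^\circ$. Let flow 1 be fine and flow 2 coarse, and use the second alternative. The three terms for flow 1 come from $J_{10},J_{11},J_{13}$. Flow 2 treats $E_r$ as noise, so by the chain rule its penalty is $\frac12\log(1+T_2')$. This gives (7).

To apply Theorem 1, quantize $W_1,E_1,E_2,E_r$ in the inputs, the channel outputs, and $Y^\circ$, ever more finely. After the replacement of $U_k$ by $\bar U_k$, each positive term is a mutual information between a Gaussian innovation and variables that converge jointly in distribution. It is therefore lower semicontinuous. The upper bounds on the penalty and on $H(U|W_1,Y_r)$ need only second moments, so they persist in the limit. For the power constraint, reduce $P$ slightly and send zero in place of any codeword of energy above $nP$. This happens with vanishing probability. ∎

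### B. Gap to the cut-set bound

**Theorem 2.** *For every channel (1), the pair*
$$R_k=\left[\tfrac12\log\Gamma_k-\tfrac12\log\tfrac{20}{11}\right]^+,\qquad k=1,2,$$
*is achievable when the users may adapt. Thus the capacity region is determined to within 0.432 bit per user.*

*Proof.* Put $\eta=0.55$, so that $\eta^2=0.3025$. We must achieve $4^{R_k}\ge\eta\Gamma_k$ for both flows.

*1) Normalization.* Consider one flow and drop its index. Let $\rho$ attain (2), and put $d_*=1+(1-\rho^2)D$ and $\xi=1-d_*/\Gamma\in[0,1)$. Then
$$\xi\Gamma=\min\left\{(1-\rho^2)S,\ (\rho\sqrt D+\sqrt T)^2\right\}.$$
Hence some $\zeta\in[0,1]$ satisfies $\rho^2D\ge\zeta^2\xi\Gamma$ and $T\ge(1-\zeta)^2\xi\Gamma$. Define
$$\sigma(a)=1+\frac{(1-a)\xi\zeta^2}{1-\xi},\qquad \nu(a,\beta)=1-\xi+(1-a)\xi\zeta^2+(1-\beta)\xi(1-\zeta)^2,$$
and write $\sigma=\sigma(0)$ and $\nu=\nu(0,0)=1-2\xi\zeta(1-\zeta)$.

Use $\alpha=a\rho^2$ with $a\in[0,1]$, where $a=0$ if the sender does not adapt. Then $d\ge(1-\xi)\sigma(a)\Gamma$ and $S'/d\ge(1-\rho^2)S/d_*\ge\xi/(1-\xi)$. It follows that
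$$\begin{aligned}
\Phi/\Gamma&\ge\sigma(a)(1-v\xi)^\lambda\big(p_0\xi+p_k(1-\xi)\big)^{1-\lambda},\\
\Xi/\Gamma&\ge\nu(a,\beta)\big(p_0\xi/(1-\xi)+p_k\big)^{1-\lambda},\\
\Psi/\Gamma&\ge\begin{cases}\nu+\sqrt{a\beta}\,(1-\nu)&\text{if the sender adapts},\\ \nu(0,\beta)&\text{otherwise.}\end{cases}
\end{aligned} \tag{8}$$
We also have
$$\nu(0,\beta)\ge1-\frac\xi{2-\beta},\qquad \nu(\beta,\beta)\ge1-\frac{(1+\beta)\xi}2,\qquad \sigma\ge\frac{\nu^2}{2\nu-1}. \tag{9}$$
The first two follow by minimizing over $\zeta$. In particular $\nu\ge1-\xi/2>1/2$. The third follows from $1-4\xi\zeta(1-\zeta)\ge4\xi(1-\xi)(1-\zeta)^2$, which is $4w(1-w)\le1$ for $w=\xi(1-\zeta)$. The function $\nu^2/(2\nu-1)$ decreases on $(1/2,1]$.

Below we use repeatedly that a product of two nonnegative affine functions on an interval is smallest at an endpoint.

*2) The case $\xi_1,\xi_2\ge\eta$.* Take $\lambda=0$, $p_0=1$, $\beta=1/4$, and $a=1$ for the adaptive user. By (8) and (9), a flow gets $4^R/\Gamma\ge\min\{\xi,3/4\}$ when its sender adapts, and $4^R/\Gamma\ge\min\{\xi,1-4\xi/7\}$ otherwise.

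If $\xi\le3/4$, both values are at least $\eta$. If $\xi>3/4$, their product is at least $9/28>\eta^2$. Letting each user adapt for half of the time settles this case.

From now on, label the users so that $\xi_1<0.55$. Then $\nu_1>0.725$.

*3) The case $\nu_2\ge0.64$.* Let user 1 adapt, with $a=\beta=0$ and $p_2=0$.

Suppose first that $(1+D_2+T_2)/(1+T_2)\ge\eta\Gamma_2$. Take $\lambda=1$ and $v=0.8$. Each term of (7) for flow 2 is at least $(1+D_2+T_2)/(1+T_2)$, and each term for flow 1 is at least $0.56\,\Gamma_1$.

Suppose now that this inequality fails. Then $\mu\nu_2\ge\eta$ implies $\mu(1+T_2)>1$, so the term with $\Xi_1$ is deleted whenever $v^\lambda$ equals such a $\mu$. Choose $\mu,p_0,\xi^*$ from Table I. In every row, $\mu\nu_1\ge\eta$ and $\mu\nu_2\ge\eta$, which handles both $\Psi$ terms. Also $\sigma_2\ge\sigma^*$ by (9).

**Table I.** Parameters and lower bounds for $\nu_2\ge0.64$.

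| $\xi_1$ | $\nu_2$ | $\mu$ | $p_0$ | $\xi^*$ | $\sigma^*$ | $\sigma^*(1-\mu\xi^*)$ | $\min F_1$ | $\min F_2$ |
|---|---|---|---|---|---|---|---|---|
| [0, .4] | [.8, 1] | .7 | .69 | .64 | 1 | .552 | .310 | .303 |
| [.4, .55] | [.8, 1] | .76 | 1 | .55 | 1 | .582 | .307 | .375 |
| [0, .55] | [.725, .8] | .76 | .69 | .63 | 1.066 | .555 | .310 | .314 |
| [0, .55] | [.675, .725] | .815 | .69 | .63 | 1.168 | .568 | .310 | .316 |
| [0, .55] | [.64, .675] | .86 | .69 | .65 | 1.301 | not needed | .307 | .304 |

If $\xi_2<\xi^*$, take $\lambda=1$ and $v=\mu$. This cannot occur in the last row, where $\xi_2\ge2(1-\nu_2)\ge0.65$. In the other rows $\Xi_2=\Psi_2$, and
$$\Phi_1/\Gamma_1\ge1-0.815\cdot0.55>\eta,\qquad \Phi_2/\Gamma_2\ge\sigma^*(1-\mu\xi^*)>\eta.$$

If $\xi_2\ge\xi^*$, take $\lambda=1/2$, $v=\mu^2$ and $p_1=1-p_0$. Every row has $p_0\xi^*/(1-\xi^*)\ge1$, so $\mu\Xi_2/\Gamma_2\ge\mu\nu_2\ge\eta$. Moreover $(\Phi_k/\Gamma_k)^2\ge F_k(\xi_k)$, where
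$$F_1(\xi)=(1-\mu^2\xi)\big(p_0\xi+p_1(1-\xi)\big),\qquad F_2(\xi)=(\sigma^*)^2p_0\,\xi(1-\mu^2\xi).$$
The last two columns come from the endpoints of the range of $\xi_1$ and of $[\xi^*,1]$. All their entries exceed $\eta^2$.

*4) The case $\nu_2<0.64$.* Let user 2 adapt. Take $\lambda=1/2$, $v=0.7$, $(p_0,p_1,p_2)=(0.54,0.46,0)$, and $a=\beta$ from Table II. We check that the square of each normalized term of (7) exceeds $\eta^2$.

For flow 1, $\beta\le1/3$ gives $\nu_1(0,\beta)\ge1-0.6\xi_1$. Using $(1-0.6\xi)^2-0.96(1-\xi)=(0.2-0.6\xi)^2$ in the second line, we get
$$\begin{aligned}
(\Phi_1/\Gamma_1)^2&\ge\min\{0.46,\ 0.615\cdot0.504\}>0.309,\\
v(\Xi_1/\Gamma_1)^2&\ge0.7\cdot0.46\cdot0.96>0.309,\\
v(\Psi_1/\Gamma_1)^2&\ge0.7\cdot0.67^2>0.314.
\end{aligned}$$

For flow 2, (9) gives the lower bounds on $\xi_2$ and $\sigma_2(a)$ in Table II. On these ranges $\xi(1-0.7\xi)\ge0.3$. Hence
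$$\begin{aligned}
(\Phi_2/\Gamma_2)^2&\ge0.162\,\sigma_2(a)^2,\\
v(\Xi_2/\Gamma_2)^2&\ge0.378\left(1-\tfrac{1+\beta}2\xi_2\right)^2\frac{\xi_2}{1-\xi_2},\\
v(\Psi_2/\Gamma_2)^2&\ge0.7\big(\nu_2+\beta(1-\nu_2)\big)^2.
\end{aligned}$$
The middle expression increases for $\xi_2\ge1/2$, because $(1-c\xi)^2/(1-\xi)$ increases for $\xi\ge2-1/c$ and here $c\le2/3$. This yields the last three columns of Table II.

**Table II.** Parameters and lower bounds for $\nu_2<0.64$.

| $\nu_2$ | $a=\beta$ | $\xi_2$ | $\sigma_2(a)$ | $(\Phi_2/\Gamma_2)^2$ | $v(\Xi_2/\Gamma_2)^2$ | $v(\Psi_2/\Gamma_2)^2$ |
|---|---|---|---|---|---|---|
| [.6, .64] | .15 | .72 | 1.39 | .313 | .333 | .304 |
| (.5, .6] | 1/3 | .8 | 1.53 | .379 | .329 | .311 |

The entries in these columns exceed $\eta^2$, and the cases are exhaustive. ∎

### C. An outer bound for restricted codes

**Theorem 3.** *Let $D_2=0$, $T_1=T_2=T$ and $S_1,D_1>0$. Every pair achievable by restricted codes satisfies, for all $0<\epsilon<1$,*
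$$\frac{4^{R_1}}{(1+S_1)\big(D_1/S_1+(1+T)/\epsilon\big)}+\frac{(1-\epsilon)\,4^{R_2}}{1+S_1+S_2}\le1. \tag{10}$$
*Consequently, for every $g<1/2$ there is a channel (1) on which restricted codes do not achieve the cut-set bound to within $g$ bits per user.*

*Proof.* Courtade's inequality [21, Theorem 2] states the following. If $V$ and $Z$ are independent $n$-vectors, $Z$ is Gaussian, and $V\to V+Z\to B$ is a Markov chain, then
$$2^{\frac2n(h(V+Z)-I(V;B))}\ge2^{\frac2n(h(V)-I(V+Z;B))}+2^{\frac2nh(Z)}.$$

By changing signs of inputs and outputs, we may take the gains nonnegative. All signals below are $n$-vectors. Split $Z_r=N+Z$ into independent white Gaussian parts with variances $\epsilon$ and $1-\epsilon$. Put
$$M=(M_1,M_2),\qquad E_k=g_{rk}X_k,\qquad V=E_1+E_2+N,\qquad B=g_{2r}X_r+Z_2.$$
For a restricted code, $E_1,E_2,N,Z$ are independent, and $M\to V\to Y_r\to B$ is a Markov chain. Dividing Courtade's inequality by its left side gives $2^{-2\Lambda_1/n}+2^{-2\Lambda_2/n}\le1$, where
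$$\Lambda_1=h(Y_r)-h(V)+I(Y_r;B|V),\qquad \Lambda_2=h(Y_r)-h(Z)-I(V;B).$$

The pair $(M,B)$ has the same law as $(M,Y_1)$. Fano's inequality thus gives $I(V;B)\ge I(M;B)\ge nR_2-o(n)$, and
$$\Lambda_2\le\frac n2\log\frac{1+S_1+S_2}{1-\epsilon}-nR_2+o(n).$$

To bound $\Lambda_1$, note first that $Y_2=g_{21}X_1+B$. By Fano's inequality,
$$I(Y_r;B|V)\le h(B|M)-h(Z_2)=h(Y_2|M)-h(Z_2)\le h(Y_2)-h(Z_2)-nR_1+o(n).$$
Second, data processing gives
$$h(Y_r)-h(V)=I(Z;Y_r)\le I(Z;E_1+N+Z)\le\tfrac n2\log2\pi e(1+S_1)-h(E_1+N).$$
Third, let $c=\sqrt{S_1/D_1}$, so that $cY_2=E_1+cB$. Let $N'$ be a copy of $N$ independent of everything else. Then
$$\begin{aligned}
h(cY_2)-h(E_1+N)&=h(cY_2|E_1+N')-h(E_1+N'|cY_2)\\
&\le h(cB-N')-h(N')\le\tfrac n2\log\big(1+c^2(1+T)/\epsilon\big).
\end{aligned}$$
Combining the three estimates,
$$\Lambda_1\le\tfrac n2\log\Big[(1+S_1)\big(D_1/S_1+(1+T)/\epsilon\big)\Big]-nR_1+o(n).$$
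Letting $n\to\infty$ proves (10).

For the last claim, take $t>1$ and
$$S_1=t,\qquad S_2=T_1=T_2=t^2,\qquad D_1=t^5,\qquad D_2=0. \tag{11}$$
Here $\Gamma_1=1+t+t^5$ and $\Gamma_2=1+t^2$. Independent Gaussian inputs attain both values, so $(\frac12\log\Gamma_1,\frac12\log\Gamma_2)$ lies in the cut-set region itself. Substituting $R_k=\frac12\log\Gamma_k-g$ and $\epsilon=1/t$ in (10) gives $4^{-g}(2-O(1/t))\le1$. For $g<1/2$ this fails when $t$ is large. ∎

*Remark 2.* The general NNC theorem [5] also lets the users act as relays, so Theorem 3 does not cover it. Its inputs are independent, however, so it gives $4^{R_1}\le1+D_1+T_1$. When $D_1=T_1\to\infty$ and $S_1/D_1\to\infty$, its gap also approaches at least half a bit.

## V. Numerical Results

Consider channel (11) with $t=100$. Its cut-set corner is approximately $(16.610,\,6.644)$. We measure a scheme by the smallest $g$ such that it achieves this corner minus $(g,g)$.

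With $\epsilon=0.01$, inequality (10) implies $4^{-g}(0.9802+0.9801)\le1$. Every restricted code therefore has $g>0.485$.

In Corollary 1, take $\lambda=1/2$, $\alpha_1=\beta=0$, $v=p_1=0.382$, $p_0=0.618$ and $p_2=0$. The term with $\Xi_1$ is deleted, and every remaining term for flow $k$ is at least $0.6179\,\Gamma_k$.

**Table III.** Gap per user on channel (11) with $t=100$.

| Scheme | Gap $g$ in bits |
|---|---|
| Any restricted code, including the scheme of [1] with any auxiliary variables | more than 0.485 |
| Guarantee of Theorem 2, valid for all gains | less than 0.432 |
| Corollary 1 with the parameters above | less than 0.348 |

On this channel, the new inner bound is thus strictly larger than the region of [1], and it contains a pair outside every multi-letter extension of that region.

## VI. Conclusion

Adding a computed layer and one adaptive user to the DF-LNNC scheme yields a single-letter inner bound that contains the region of Zhong and Vu. On the Gaussian channel (1), it is within 0.432 bit per user of the cut-set bound for all gains. Restricted codes cannot guarantee less than half a bit. We do not claim that 0.432 is the best constant for adaptive codes, and we do not determine the exact capacity region.
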